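# The Price of Feedback in Conditional Independence Testing for Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much smoothness a test of Granger non-causality needs when old shocks may feed back into the adjustment variables. Suppose the outcome and source regressions have Hölder smoothness $s$ in $d$ variables, and the series has length $K$. Residual-based tests are known to reach signals of order $K^{-1/2}$ when $s>d/2$, under weak dependence. For independent data, higher-order corrections need only $s>d/4$. We show that with feedback the threshold is $s=d/\sqrt8$. Above it, we construct a test that controls size with no mixing, stationarity or stability condition on the adjustment process. When that process has non-degenerate transitions, the test statistic is asymptotically equivalent to the oracle statistic. Below the threshold, no valid test has root-$K$ power, even if the data happen to be i.i.d. and validity is required only under asymptotically vanishing feedback. More generally, we obtain the minimax separation exponent for unequal smoothness and for feedback of size $K^{-\gamma}$. The resulting threshold moves continuously to the independent-data threshold as $\gamma$ increases.

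*Keywords:* Double Machine Learning; Feedback; Generalised Covariance Measure; Granger Causality; Higher-Order Influence Function; Minimax Testing.

## 1 Introduction

Many time series come from systems that react to their own past. A central bank revises its policy after earlier surprises in inflation, and a person with diabetes changes their insulin routine after weeks of glucose readings. A shock observed today may then influence the adjustment variables long afterwards. We call this *feedback*.

Given a source $X$, an outcome $Y$ and further series $Z$, the hypothesis of Granger non-causality is

$$
Y_{t+1}\perp\!\!\!\perp \bar X_t\mid \bar Y_t,\bar Z_t\qquad\text{for all }t, \tag{1.1}
$$

where bars denote histories. The generalised temporal covariance measure (GTCM) of Shi and Shah (2026) tests (1.1) through products of regression residuals. Its guarantee requires stable regression algorithms whose mean-squared errors have product $o_p(K^{-1})$. It also requires that observations more than $O(\log K)$ steps ahead carry almost no information about the present residuals. This last condition excludes lasting feedback. We ask what remains possible without it.

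Suppose the two regressions depend on a $d$-dimensional state and have Hölder smoothness $s_f$ and $s_g$. At minimax regression rates, the product condition reads $s_fs_g>d^2/4$. For i.i.d. data, higher-order corrections weaken it to $(s_f+s_g)^2>d^2/4$ (Robins et al., 2008). We prove that under feedback the boundary for root-$K$ testing lies strictly between these two, and is given by

$$
\max(s_f,s_g)\,(s_f+s_g)>d^2/4. \tag{1.2}
$$

For equal smoothness this is $s>d/\sqrt8$. With twice differentiable regressions, for example, root-$K$ testing is possible in five dimensions, where the product condition fails. It is impossible in six or seven dimensions, where independent data would allow it.

The positive result rests on the order in which the regressions are fitted. The rougher regression is learned before the observations used for testing, the smoother one after them, and a third fit corrects the remaining bias. Every important error then becomes a martingale, however the system reacts to its past.

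The negative result concerns the most benign alternatives. We construct stationary processes satisfying (1.1) in which the density of the state, given the entire past, is within a factor $1+o(1)$ of a fixed density. A mixture of these processes is asymptotically indistinguishable from an i.i.d. sample in which $X$ does affect $Y$. Such feedback therefore cannot be ruled out by any diagnostic, and protection against it costs power even when it is absent.

### 1.1 Related work

Shah and Peters (2020) introduced the generalised covariance measure and showed that conditional independence cannot be tested without restricting the null. Bodik and Pasche (2024) give a time series counterpart of that impossibility. Residual-based tests for dependent data include those of Wieck-Sosa et al. (2025), Hui et al. (2025), Shi and Shah (2026) and Xie et al. (2026). These combine weak dependence with product-rate conditions. They allow more general learners than we do, and some allow time-varying regressions.

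For i.i.d. data, Robins et al. (2008, 2009) found the threshold $s_f+s_g=d/2$ for root-$K$ estimation of the expected conditional covariance. Double cross-fitting attains it without knowledge of the covariate density (Newey and Robins, 2018; McClean et al., 2024); see also McGrath and Mukherjee (2022). Our score borrows the idea of undersmoothed fits on separate samples. The analyses in these papers use independence between those samples, which we do not have.

Feedback is known to bias linear regression with many controls (Mikusheva and Sølvsten, 2023). Adaptive data collection can also inflate the minimax error of a single coefficient (see Lin, Ying et al., 2023). Lin, Khamaru and Wainwright (2023) treat a nonparametric nuisance when the conditional law of the source is known. To our knowledge, neither (1.2) nor a lower bound of this kind at i.i.d. alternatives has appeared before.

Several of our tools have earlier sources. Centring an outcome by future observations is the idea behind the forward orthogonal deviations of Arellano and Bover (1995). The recursion (2.1) is a local version of the online decorrelation of Deshpande et al. (2018). The coarse layer of our lower bound follows the shared-sign priors of Robins et al. (2009). Our selection step resembles online thinning (Dwivedi et al., 2019), and our density condition resembles the smoothed adversaries of Haghtalab et al. (2021).

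### 1.2 Notation

We observe $(X_t,Y_t,Z_t)$ for $t\le K$, together with $Y_{K+1}$. Write $H_t=\sigma(\bar X_t,\bar Y_t,\bar Z_t)$ and $\mathcal F_t=\sigma(H_t,Y_{t+1})$, with $\mathcal F_0$ trivial. The *state* $V_t\in[0,1]^d$ is a known function of $(\bar Y_t,\bar Z_t)$, such as a vector of rescaled lags. The source enters through a scalar feature $\phi_t=\phi(\bar X_t)$. We assume $|Y_t|,|\phi_t|\le1$.

Fix $\Gamma\ge4$. The class $\mathcal H(s)$ consists of the functions from $[0,1]^d$ to $[-1,1]$ whose derivatives up to order $q=\lceil s\rceil-1$ are bounded by $\Gamma$, those of order $q$ being $(s-q)$-Hölder with constant $\Gamma$. For $s_f,s_g>0$, put

$$
a=\max(s_f,s_g)/d,\qquad b=\min(s_f,s_g)/d,\qquad L=\lceil\log^2K\rceil .
$$

Constants $c$ and $C$ depend only on $(d,s_f,s_g,\Gamma)$.

## 2 Method

### 2.1 Regression with predictable weights

Least squares gives each response a weight that depends on later states. Under feedback, these weights can be correlated with the noise. We therefore use a fit whose weights depend only on current and earlier states.

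Let $N=\lfloor K/L^2\rfloor$, and let $M$ be the largest power of $2^d$ not exceeding $N/L$. Let $m\le M$ be another power of $2^d$. Partition $[0,1]^d$ into $M$ equal *fine* cubes $Q$, and into $m$ equal *coarse* cubes $P$. Let $\mathcal S_m\subset\mathcal S_M$ be the corresponding spaces of piecewise polynomials of degree less than $\max(s_f,s_g)$.

Choose a basis vector $\psi$ of such polynomials on $[0,1]^d$ with $\|\psi(v)\|_2\le1$ and $\int\psi\psi^\top=c_\psi I$. Write $\psi_Q$ for its affine copy on a cube $Q$, extended by zero. The Lebesgue projection $S$ onto $\mathcal S_m$ has kernel

$$
S(v,v')=c_\psi^{-1}m\sum_P\psi_P(v)^\top\psi_P(v').
$$

Let $J$ be a set of $N$ times spaced $L$ apart, with responses $O_t$. Starting from $R_{Q,\min J}=I$, define for each fine cube

$$
R_{Q,t+L}=R_{Q,t}\{I-\psi_Q(V_t)\psi_Q(V_t)^\top\},\qquad t\in J, \tag{2.1}
$$

and call the last matrix $R_Q^{\rm end}$. The *predictable fit* of the responses on $J$ is the function

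$$
v\mapsto\sum_Q\psi_Q(v)^\top\sum_{t\in J}R_{Q,t}\psi_Q(V_t)O_t. \tag{2.2}
$$

### 2.2 The time-ordered score

We describe the score for $s_f\ge s_g$. In the other case, exchange $\phi_t$ and $Y_{t+1}$. Define four sets of times, listed in chronological order:

$$
\begin{aligned}
J_1&=\{L,2L,\dots,NL\}, & J_0&=\{t:(N+1)L\le t\le K-2NL\},\\
J_2&=K-2NL+J_1, & J_3&=K-NL+J_1.
\end{aligned}
$$

The evaluation set $J_0$ contains all but a fraction $O(1/L)$ of the series.

Let $\check g_1$ and $\check g_2$ be the predictable fits of $\phi_t$ on $J_1$ and $J_2$. Let $\check f$ be the predictable fit of $Y_{t+1}$ on $J_3$. Put $\hat g_i=S\check g_i$ and $\hat f=S\check f$. The score is

$$
T^{(K)}=\frac1{\sqrt K}\sum_{t\in J_0}\Big[\{\phi_t-\hat g_1(V_t)\}\{Y_{t+1}-\hat f(V_t)\}-\{(\hat g_2-\hat g_1)(\check f-\hat f)\}(V_t)\Big]. \tag{2.3}
$$

The first product is the usual product of residuals. The second estimates the interaction between the error of $\hat g_1$ and the fine structure of the outcome regression, at the states actually visited. Feedback can make this interaction large.

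Let $\mathcal E$ be the observable event on which both of the following hold:

- $\|R_Q^{\rm end}\|_F\le1/K$ for every fine cube in each of the three fits;
- no fine cube contains more than $L^4$ of the states $V_L,\dots,V_K$.

Our tests reject only when $\mathcal E$ occurs.

## 3 Theory

### 3.1 The regression model

**Assumption 3.1** (Smooth regressions). There are $f\in\mathcal H(s_f)$, $g\in\mathcal H(s_g)$ and $\tau\in[-1,1]$ such that, for $L\le t\le K$, the residuals $\varepsilon_t=Y_{t+1}-f(V_t)$ and $\xi_t=\phi_t-g(V_t)$ satisfy

$$
\mathbb E[\varepsilon_t\mid H_t]=\tau\xi_t,\qquad \big|\mathbb E[\xi_t\mid\mathcal F_{t-L},V_t]\big|\le1/K .
$$

The first condition is the parametrisation of alternatives used by Shi and Shah (2026). It holds with $\tau=0$ whenever (1.1) holds and $\mathbb E[Y_{t+1}\mid\bar Y_t,\bar Z_t]=f(V_t)$. The second allows the source residual to be serially dependent over $L$ steps. Neither condition restricts how distant future states depend on the residuals.

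### 3.2 The strength of feedback

**Assumption 3.2** (Non-degenerate transitions, with exponent $\gamma\ge0$). For $L\le t\le K$, we have $\mathbb E[\xi_t^2\mid\mathcal F_{t-L}]\ge1/\Gamma$, and $V_t$ has a conditional density $p_t$ given $\mathcal F_{t-L}$. For some non-random density $p$,

$$
1/\Gamma\le p,\,p_t\le\Gamma,\qquad \|p_t-p\|_\infty\le\Gamma K^{-\gamma}.
$$

The densities are unknown and need not be smooth. When $\gamma=0$, the last inequality is automatic, so $p_t$ may depend on the whole of $\mathcal F_{t-L}$ in any way consistent with the bounds. Larger $\gamma$ means weaker feedback.

Write $\mathcal P_\gamma(\tau)$ for the laws satisfying both assumptions. Define the null class $\mathcal N_\gamma=\mathcal P_\gamma(0)$ for $\gamma>0$. Let $\mathcal N_0$ be the larger class of **all** laws satisfying Assumption 3.1 with $\tau=0$, with no condition on the transitions of the state.

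### 3.3 Oracle equivalence and size control

Let $T_{\rm or}=K^{-1/2}\sum_{t\in J_0}\xi_t\varepsilon_t$ be the oracle score.

**Theorem 3.3** (Oracle equivalence). *Suppose Assumption 3.1 holds. Let $\gamma=0$, or let Assumption 3.2 hold with exponent $\gamma>0$. There are constants $c$ and $K_0$, depending only on $(d,s_f,s_g,\Gamma)$, such that for $K\ge K_0$,*

$$
\Pr\big(\mathcal E\cap\{|T^{(K)}-T_{\rm or}|>\delta_K\}\big)\le1/K,
$$

*where*

$$
\delta_K=L^c\big\{(m/K)^{1/2}+m^{-b}+K^{1/2}m^{-a-b}+m^{1/2}K^{-a-\gamma}\big\}. \tag{3.1}
$$

*Under Assumption 3.2, with any exponent, we also have $\Pr(\mathcal E)\ge1-1/K$.*

The third term of (3.1) is the approximation bias familiar from independent data. The fourth is the cost of feedback, and it limits how far one can undersmooth. From now on, take $0\le\gamma<b$ and $m\asymp K^\mu$, where

$$
\mu=\frac{1+2a+2\gamma}{1+2a+2b}<1,\qquad \rho=(a+b)\mu . \tag{3.2}
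$$

The first two terms in (3.1) then decay polynomially, and the last two are both of order $K^{1/2-\rho}$.

**Theorem 3.4** (Size and power). *Fix $\alpha\in(0,1)$. Reject when $\mathcal E$ occurs and $|T^{(K)}|>\{8\log(4/\alpha)\}^{1/2}+\delta_K$. For all large $K$, this test has size at most $\alpha$ over $\mathcal N_\gamma$. Its power tends to one uniformly over $\mathcal P_\gamma(\tau_K)$ whenever*

$$
|\tau_K|\big/\big(K^{-1/2}+L^cK^{-\rho}\big)\to\infty .
$$

### 3.4 Local alternatives and asymptotic power

If the oracle variance stabilises, the conservative critical value can be replaced by a chi-squared quantile. Let

$$
\hat\sigma^2=K^{-1}\sum_{t\in J_0}\{\phi_t-\hat g_1(V_t)\}^2\{Y_{t+1}-\hat f(V_t)\}^2 .
$$

**Theorem 3.5** (Local asymptotic power). *Let $\rho>1/2$. Consider a sequence of laws satisfying the conditions of Theorem 3.3, along which, for constants $\tau_0$, $v_\xi$ and $\sigma^2>0$,*

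$$
\sqrt K\tau\to\tau_0,\qquad K^{-1}\sum_{t=L}^K\xi_t^2\xrightarrow{p}v_\xi,\qquad K^{-1}\sum_{t=L}^K\xi_t^2\varepsilon_t^2\xrightarrow{p}\sigma^2 .
$$

*Reject when $\mathcal E$ occurs and $(T^{(K)}/\hat\sigma)^2>\chi^2_{1,1-\alpha}$. If $\tau=0$, the rejection probability is at most $\alpha+o(1)$. If Assumption 3.2 holds, then*

$$
T^{(K)}/\hat\sigma\xrightarrow{d}N(\tau_0v_\xi/\sigma,\,1).
$$

This is the local power of the unweighted GTCM computed with the true $f$ and $g$.

### 3.5 A matching lower bound

Take $V_t=Z_t$ and $\phi_t=X_t$. Let $p$ be any density with $2/\Gamma\le p\le\Gamma/2$, and let $f^\circ$ and $g^\circ$ satisfy $2f^\circ\in\mathcal H(s_f)$ and $2g^\circ\in\mathcal H(s_g)$. For $|\tau|\le1/4$, let $\mathbb Q_\tau$ be the law under which the triples $(Z_t,X_t,Y_{t+1})$, $0\le t\le K$, are i.i.d. with density

$$
\frac{p(z)}4\Big[\{1+xg^\circ(z)\}\{1+yf^\circ(z)\}+\tau xy\{1-g^\circ(z)^2\}\Big],\qquad x,y\in\{-1,1\}. \tag{3.3}
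$$

Then $\mathbb E[Y_{t+1}\mid H_t]=f^\circ(Z_t)+\tau\{X_t-g^\circ(Z_t)\}$, so $\mathbb Q_\tau\in\mathcal P_\gamma(\tau)$ for every $\gamma$.

**Theorem 3.6** (Feedback imitates Granger causality). *Let $0\le\gamma<b$, $\epsilon>0$ and $|\tau_K|\le K^{-\rho-\epsilon}$. For all large $K$, there is a finite family of strictly stationary laws $\mathbb P_\omega\in\mathcal P_\gamma(0)$ with the following properties.*

*(i) Each $\mathbb P_\omega$ satisfies (1.1).*

*(ii) Under each $\mathbb P_\omega$, the density of $Z_t$ given all earlier triples is $p\,\{1+o(K^{-\gamma})\}$, uniformly.*

*(iii) On the observed data, the total variation distance between $\mathbb Q_{\tau_K}$ and the uniform mixture of the $\mathbb P_\omega$ tends to zero.*

*Consequently, any tests with size at most $\alpha+o(1)$ over $\mathcal P_\gamma(0)$ have power at most $\alpha+o(1)$ against $\mathbb Q_{\tau_K}$.*

Informally, the mechanism is as follows. Shared bumps of heights $m^{-a}$ and $m^{-b}$ on $m$ cells create a spurious covariance $m^{-a-b}$. With independent data, repeated visits to a cell expose these bumps. After $K/m$ visits, the posterior mean of the smoother regression has moved by about $m^{-a-b}\sqrt{K/m}$. Feedback can cancel this movement by steering the state slightly towards much finer bumps of the opposite sign. The cancellation available is of order $K^{-a-\gamma}$, and equating the two quantities gives (3.2).

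**Corollary 3.7** (The threshold). *For $0\le\gamma<b$, the minimax separation rate for testing $\mathcal N_\gamma$ against $\mathcal P_\gamma(\tau)$ is $K^{-\min(1/2,\rho)+o(1)}$. There are level-$\alpha$ tests with power tending to one whenever $\sqrt K|\tau_K|\to\infty$ if*

$$
(s_f+s_g)\{\max(s_f,s_g)+\gamma d\}>d^2/4. \tag{3.4}
$$

*If the inequality is strictly reversed, there are no such tests, even against the i.i.d. laws (3.3) alone.*

*Proof.* The inequality $\rho>1/2$ rearranges to $4(a+b)(a+\gamma)>1$. Now combine Theorems 3.4 and 3.6. The remaining lower bound of order $K^{-1/2}$ holds because $\mathbb Q_0\in\mathcal P_\gamma(0)$, and the chi-squared divergence of $\mathbb Q_\tau$ from $\mathbb Q_0$ is $O(\tau^2)$ per triple. ∎

At $\gamma=0$, condition (3.4) is (1.2). As $\gamma\uparrow b$, it becomes the independent-data condition $s_f+s_g>d/2$. Thus, when $d/4<s<d/\sqrt8$, every test that attains the independent-data rate against (3.3) has size tending to one under feedback of vanishing strength. This applies in particular to tests based on higher-order influence functions or double cross-fitting.

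**Remark 3.8** (Scope). We do not settle equality in (3.4), or the $K^{o(1)}$ factor below the threshold. The variables are bounded, and $f$ and $g$ do not vary with time, although the laws of the state and the noise may. The constants in our construction are chosen for the proofs, and we make no claim about performance at moderate sample sizes.

## Appendix A. Proof of Theorem 3.3

Since $\sigma(\mathcal F_{t-L},V_t)\subset H_t$, Assumption 3.1 gives

$$
\big|\mathbb E[e_t\mid\mathcal F_{t-L},V_t]\big|\le1/K\qquad\text{for }e_t\in\{\xi_t,\varepsilon_t\}. \tag{A.1}
$$

Both residuals are bounded and $\mathcal F_t$-measurable. These are the only properties of the residuals that we use, so by symmetry we may assume $s_f\ge s_g$.

Let $f_M$ be the $L^2(p)$ projection of $f$ onto $\mathcal S_M$, where we take $p\equiv1$ if $\gamma=0$. Norms on polynomials of fixed degree are equivalent, so this projection and $S$ both have operator norm at most $C$ in the supremum norm. By Taylor's theorem, the non-random functions $r_1=f-f_M$ and $r_2=f_M-Sf_M$ satisfy

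$$
\|r_1\|_\infty\le CM^{-a},\qquad \|r_2\|_\infty\le Cm^{-a},\qquad\text{and also}\quad \|g-Sg\|_\infty\le Cm^{-b}. \tag{A.2}
$$

For a random variable $W$ and a non-random $v>0$, write $W\prec v$ if, for some $c$ and all large $K$,

$$
\Pr(\mathcal E\cap\{|W|>L^cv\})\le K^ce^{-L}.
$$

All such bounds below are uniform in the law and in any index. They are preserved by finite sums and products, and by maxima over polynomially many indices. Since $M\asymp K/L^3$, we may interchange $M$ and $K$ in them. Put $\lambda=(m/K)^{1/2}+m^{-b}$.

### A.1 Martingale bounds

**Lemma A.1.** *Let $J\subset\{L,\dots,K\}$ be non-random.*

*(i) If $c_t$ is $\sigma(\mathcal F_{t-L},V_t)$-measurable and $\sum_Jc_t^2\prec v^2$, then $\sum_Jc_t\xi_t\prec v$ and $\sum_Jc_t\varepsilon_t\prec v$.*

*(ii) If $w_t\in\mathcal S_M$ is $\mathcal F_{t-L}$-measurable and $\max_J\|w_t\|_\infty\prec v$, then*

$$
\sum_{t\in J}w_t(V_t)r_1(V_t)\prec vK^{-a}(K^{1/2}+K^{1-\gamma}).
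$$

*Proof.* Let $\mathcal G_t$ denote either $\mathcal F_{t-L}$ or $\sigma(\mathcal F_{t-L},V_t)$. Suppose $D_t$ is $\mathcal F_t$-measurable, $\mathbb E[D_t\mid\mathcal G_t]=0$, and $|D_t|\le\ell_t$ for a $\mathcal G_t$-measurable $\ell_t$. Along each residue class modulo $L$, Hoeffding's lemma shows that $\exp(x\sum D_t-x^2\sum\ell_t^2/2)$ is a supermartingale for every real $x$. Markov's inequality and a union bound over the $L$ classes give

$$
\Pr\Big(\Big|\sum_JD_t\Big|>\sqrt{2L^3u},\ \sum_J\ell_t^2\le u\Big)\le2Le^{-L},\qquad u>0. \tag{A.3}
$$

For (i), apply (A.3) to the conditionally centred summands. By (A.1), the conditional means contribute at most $K^{-1}\sum|c_t|\le(\sum c_t^2)^{1/2}$.

For (ii) with $\gamma=0$, bound each summand using (A.2). For $\gamma>0$, orthogonality gives $\int w_tr_1p=0$. Hence

$$
\big|\mathbb E[w_t(V_t)r_1(V_t)\mid\mathcal F_{t-L}]\big|=\Big|\int w_tr_1(p_t-p)\Big|\le C\|w_t\|_\infty M^{-a}K^{-\gamma}.
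$$

Sum these bounds and apply (A.3) to the centred summands. ∎

**Lemma A.2** (Linear functionals of a predictable fit). *Consider a fit on $J_i$, where $i\in\{1,2,3\}$. Let $\nu$ be an $\mathcal F_{\min J_i-L}$-measurable signed measure, supported on at most $n$ fine cubes, with $\max_Q|\nu|(Q)\prec v$. Then, for $i=1,2$,*

$$
\int(\check g_i-g)\,d\nu\prec v(n^{1/2}+nK^{-b}). \tag{A.4}
$$

*For $i=3$, the same bound holds for $\check f-f$, and in addition*

$$
\int(\check f-f_M)\,d\nu\prec v(K^{1/2}+K^{1-a-\gamma}). \tag{A.5}
$$

*Proof.* The recursion (2.1) gives $\|R_{Q,t}\|_{\rm op}\le1$ and

$$
\sum_{t\in J_i}R_{Q,t}\psi_Q(V_t)\psi_Q(V_t)^\top=I-R_Q^{\rm end}.
$$

Let $\check u$ denote the fit (2.2), and let $u=\sum_Q\psi_Q^\top\vartheta_Q\in\mathcal S_M$ be non-random with $\|u\|_\infty\le C$. Then $\|\vartheta_Q\|_2\le C$. With $\nu_Q=\int\psi_Q\,d\nu$ and $w_t=\sum_Q\nu_Q^\top R_{Q,t}\psi_Q$, we obtain

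$$
\int(\check u-u)\,d\nu=\sum_{t\in J_i}w_t(V_t)\{O_t-u(V_t)\}-\sum_Q\nu_Q^\top R_Q^{\rm end}\vartheta_Q .
$$

By the definition of $\mathcal E$, the last sum is $\prec vn/K\le v$. The function $w_t\in\mathcal S_M$ is $\mathcal F_{t-L}$-measurable and is bounded by $|\nu|(Q)$ on $Q$. The occupancy bound in $\mathcal E$ therefore gives

$$
\sum_tw_t(V_t)^2\prec nv^2,\qquad \sum_t|w_t(V_t)|\prec nv .
$$

For (A.4), choose $u$ with $\|u-g\|_\infty\le CM^{-b}$, write $O_t-u(V_t)=\xi_t+(g-u)(V_t)$, and use Lemma A.1(i). The same argument applies to $f$, because $a\ge b$. For (A.5), choose $u=f_M$. Then $O_t-u(V_t)=\varepsilon_t+r_1(V_t)$, and the two parts of Lemma A.1 give the bound. ∎

Put $\Delta_i=\hat g_i-Sg$ for $i=1,2$, and $\Delta_3=\check f-f_M$. For $i=1,2$, each coefficient of $\Delta_i$ on a coarse cube has the form (A.4), with $\nu$ non-random, $n=M/m$ and $v=m/M$. The same is true of $\hat f-Sf$. Thus

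$$
\|\Delta_i\|_\infty+\|\hat g_i-g\|_\infty+\|\hat f-f\|_\infty\prec\lambda,\qquad i=1,2. \tag{A.6}
$$

### A.2 Decomposition and control of the remainders

In the next display, sums are over $t\in J_0$ and all functions are evaluated at $V_t$. Substituting $Y_{t+1}-\hat f=\varepsilon_t+r_1+r_2-S\Delta_3$ and $\check f-\hat f=r_2+\Delta_3-S\Delta_3$ into (2.3) gives

$$
\begin{aligned}
\sqrt K\,(T^{(K)}-T_{\rm or})={}&\underbrace{\sum(g-\hat g_1)\varepsilon_t}_{\rm I}+\underbrace{\sum(r_1+r_2)\xi_t}_{\rm II}+\underbrace{\sum(g-Sg)(r_1+r_2)}_{\rm III}\\
&-\underbrace{\sum\Delta_1r_1}_{\rm IV}-\underbrace{\sum\Delta_2r_2}_{\rm V}-\underbrace{\sum\{(\phi_t-\hat g_2)S\Delta_3+(\Delta_2-\Delta_1)\Delta_3\}}_{\rm VI}.
\end{aligned}
$$

*Terms I–IV.* For $t\in J_0$, the fit $\hat g_1$ is $\mathcal F_{t-L}$-measurable, and $\Delta_1\in\mathcal S_M$. Lemma A.1, (A.2) and (A.6) give

$$
{\rm I},\ {\rm II}\prec\lambda K^{1/2},\qquad {\rm III}\prec Km^{-a-b},\qquad {\rm IV}\prec\lambda(K^{1/2}+K^{1-a-\gamma}).
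$$

*Term V.* This equals $\int(\check g_2-g)\,d\nu$, where $\nu$ has density $\sum_{J_0}r_2(V_t)S(V_t,\cdot)$. The measure is determined at time $\max J_0=\min J_2-L$. On $\mathcal E$, a coarse cube contains at most $L^4M/m$ states, so $\max_Q|\nu|(Q)\prec m^{-a}$. By (A.4),

$$
{\rm V}\prec m^{-a}(K^{1/2}+K^{1-b}).
$$

*Term VI.* This equals $\int\Delta_3\,d(\nu_1+\nu_2)$, where $\nu_2=\sum_{J_0}(\Delta_2-\Delta_1)(V_t)\,\delta_{V_t}$ is a sum of point masses and $\nu_1$ has density

$$
c_\psi^{-1}m\sum_P\psi_P(\cdot)^\top\sum_{t\in J_0}\psi_P(V_t)\{\xi_t+(g-\hat g_2)(V_t)\}.
$$

Both measures are determined at time $\max J_2=\min J_3-L$. By Lemma A.1(i), the occupancy bound and (A.6), each coordinate of the inner sum is $\prec(K/m)^{1/2}+\lambda K/m$. The supremum of the density is therefore $\prec K\lambda$, and $\max_Q|\nu_1|(Q)\prec\lambda$. The occupancy bound and (A.6) also give $\max_Q|\nu_2|(Q)\prec\lambda$. By (A.5),

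$$
{\rm VI}\prec\lambda(K^{1/2}+K^{1-a-\gamma}).
$$

Add the six bounds and divide by $\sqrt K$. Since $m\le K$ and $a\ge b$, the result is (3.1). The exceptional probability $K^ce^{-L}$ is at most $1/K$ for large $K$.

### A.3 The probability of $\mathcal E$

Suppose Assumption 3.2 holds. From (2.1),

$$
\|R_{Q,t+L}\|_F^2\le\|R_{Q,t}\|_F^2-\|R_{Q,t}\psi_Q(V_t)\|_2^2 .
$$

Given $\mathcal F_{t-L}$, the last term has mean at least $c_\psi\|R_{Q,t}\|_F^2/(\Gamma M)$. As $N/M\ge L$, it follows that $\mathbb E\|R_Q^{\rm end}\|_F^2\le Ce^{-c_\psi L/\Gamma}$.

Next, let $n_Q$ count the visits to $Q$ along one residue class modulo $L$. Each visit has conditional probability at most $\Gamma/M$. Hence $\mathbb E e^{n_Q}\le\exp\{(e-1)\Gamma K/(LM)\}\le e^{CL^2}$, and $\Pr(n_Q>L^3)\le e^{CL^2-L^3}$.

Markov's inequality and union bounds over cubes, fits and residue classes now show that $\Pr(\mathcal E^c)$ decays faster than every power of $K$. ∎

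## Appendix B. Proofs of Theorems 3.4 and 3.5

Put $\zeta_t=\varepsilon_t-\tau\xi_t$. Then

$$
T_{\rm or}=K^{-1/2}\sum_{t\in J_0}\xi_t\zeta_t+\tau K^{-1/2}\sum_{t\in J_0}\xi_t^2. \tag{B.1}
$$

Given $H_t$, the variable $\xi_t\zeta_t$ has mean zero and lies in an interval of length at most $4$. It is also $H_{t+1}$-measurable. By the Azuma–Hoeffding inequality, the first term in (B.1) exceeds $x$ in absolute value with probability at most $2e^{-x^2/8}$.

With Theorem 3.3, this bounds the size in Theorem 3.4 by $\alpha/2+1/K$. Under Assumption 3.2, applying (A.3) to the centred $\xi_t^2$ gives $K^{-1}\sum_{J_0}\xi_t^2\ge1/(2\Gamma)$ with probability tending to one, uniformly. The power statement follows from (B.1) and Theorem 3.3.

For Theorem 3.5, the condition $\rho>1/2$ gives $\delta_K\to0$. By (A.6) and boundedness, $(\hat\sigma^2-\sigma^2)1_{\mathcal E}\to0$ in probability. The martingale in (B.1) has increments bounded by $CK^{-1/2}$. The sum of their squares tends to $\sigma^2$ in probability, because $\tau\to0$ and $|J_0|/K\to1$. Such a martingale converges in law to $N(0,\sigma^2)$ (Hall and Heyde, 1980, Theorem 3.2). The second term in (B.1) tends in probability to $\tau_0v_\xi$. Both claims now follow from Theorem 3.3. ∎

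## Appendix C. Proof of Theorem 3.6

### C.1 A family of null processes

Fix $\eta>0$ with $\mu+\eta<1$ and $\eta(a+b)<\epsilon$. We first construct $n=\lceil K\log K\rceil$ consecutive triples. Partition $[0,1)^d$ into a coarse grid of $m_0\asymp n^{\mu+\eta}$ equal cubes, and into a fine grid of $m_1\asymp n^{1+\eta}$ equal cubes. These grids are unrelated to those of Section 2. Vertices of different grids are regarded as distinct.

Choose a smooth $\chi\ge0$ that vanishes off $(-1,1)$ and satisfies $\sum_{i\in\mathbb Z}\chi(x-i)^2=1$. For each vertex $i$, let $\chi_i$ be its $d$-fold tensor product, centred at $i$ and scaled to the grid of $i$. The *corners* of a point $z$ are the $N_0=2^{d+1}$ vertices of the coarse and fine cubes containing it. Only corners have $\chi_i(z)\ne0$, and $\sum_i\chi_i(z)^2=1$ on each grid.

For a small constant $c_0$, and with $\tau=\tau_K$, put

$$
B=c_0m_0^{-s_g/d},\qquad A=\tau/B,\qquad A'=c_0m_1^{-s_f/d},\qquad B'=c_0m_1^{-s_g/d}.
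$$

By the choice of $\eta$, we have $|A|\le c_0m_0^{-s_f/d}$ for large $K$.

Attach a sign $\theta_j$ to each coarse vertex $j$, and a pair of signs $\beta_k=(\beta_k^f,\beta_k^g)$ to each fine vertex $k$. The $\theta_j$ and $\beta_k$ are the *coordinates* of $\omega$, and we give $\omega$ the uniform prior. Define

$$
f_j=A\theta_j\chi_j,\quad g_j=B\{1-(g^\circ)^2\}\theta_j\chi_j,\qquad f_k=A'\beta_k^f\chi_k,\quad g_k=B'\beta_k^g\chi_k,
$$

and set $f=f^\circ+\sum_if_i$ and $g=g^\circ+\sum_ig_i$, summing over both grids.

A signed sum of the bumps on a grid of $m$ cubes has $s$-Hölder norm $O(m^{s/d})$, and Hölder spaces are closed under products. We may therefore choose $c_0\le1/(4N_0)$ so that $f\in\mathcal H(s_f)$ and $g\in\mathcal H(s_g)$ for every $\omega$. Then also $|f|,|g|\le3/4$.

We next pair each point with a distant one. The successive conditional distribution functions of $p$ define a bijection of $[0,1)^d$ that carries $p$ to the uniform law. Apply it to $z$, add $1/2$ modulo one to the first coordinate, and map back. Call the result $z^*$. The map $z\mapsto z^*$ is a $p$-preserving involution with $|z_1-z_1^*|\ge1/\Gamma$. For large $K$, the points $z$ and $z^*$ thus have no common corner.

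Let $k(z)$ be a fine corner maximising $\chi_k(z)$, with ties broken in a fixed order, so that $\chi_{k(z)}(z)\ge2^{-d/2}$. Step $t$ uses a *tilt* $h_t(z,\omega)\in[-1/4,1/4]$, specified in Section C.2. The tilt is a function determined by the record $\mathcal R_{t-1}$ of all earlier draws, and it depends on $\omega$ only through $\beta_{k(z)}$. Given $\omega$ and $\mathcal R_{t-1}$, proceed as follows.

1. Draw $U_t\sim p$. Set $Z_t=U_t$ with probability $1/2+h_t(U_t,\omega)$, and $Z_t=U_t^*$ otherwise.
2. Draw $i_t$ and $i_t'$ independently and uniformly from the corners of $Z_t$.
3. Draw independent signs $X_t$ and $Y_{t+1}$ with respective means $(g^\circ+N_0g_{i_t})(Z_t)$ and $(f^\circ+N_0f_{i_t'})(Z_t)$.

The variables $U_t,i_t,i_t'$ belong to the record but are not observed by the test. Averaging over them, the density of $(Z_t,X_t,Y_{t+1})$ given $(\omega,\mathcal R_{t-1})$ is

$$
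p(z)\{1+h_t(z,\omega)-h_t(z^*,\omega)\}\cdot\frac{1+xg(z)}2\cdot\frac{1+yf(z)}2. \tag{C.1}
$$

So for every fixed $\omega$, the process satisfies (1.1), and it satisfies Assumption 3.1 with coefficient zero.

Let $\Pi_t$ be the posterior of $\omega$ given $\mathcal R_t$. Up to normalisation, step $t$ multiplies the posterior by the three factors

$$
1\pm2h_t(U_t,\omega),\qquad 1+\frac{N_0X_tg_{i_t}(Z_t)}{1+X_tg^\circ(Z_t)},\qquad 1+\frac{N_0Y_{t+1}f_{i_t'}(Z_t)}{1+Y_{t+1}f^\circ(Z_t)}. \tag{C.2}
$$

Each factor lies in $[1/2,3/2]$ and involves a single coordinate. Hence $\Pi_t$ is a product measure with full support. This is the purpose of the auxiliary draws. Write $\pi_{k,t}$ for the posterior of $\beta_k$, and $\bar\theta_{j,t}$ for the posterior mean of $\theta_j$.

### C.2 Exact matching of the predictive law

Fix $t$ and $z$. Write $\Pi$ for expectation under $\Pi_{t-1}$, and put $k=k(z)$, $u=A'\chi_k(z)$ and $v=B'\chi_k(z)$. Decompose

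$$
(f-f^\circ)(z)=F+u\beta_k^f,\qquad (g-g^\circ)(z)=G+v\beta_k^g,
$$

where $F$ and $G$ do not involve $\beta_k$. Define

$$
x_1=-\frac{\Pi F}u,\qquad x_2=-\frac{\Pi G}v,\qquad x_3=x_1x_2+\frac{\tau\{1-g^\circ(z)^2\}-{\rm Cov}_\Pi(F,G)}{uv},
$$

and let

$$
\tilde h_t(z,\omega)=\frac{1+x_1\beta_k^f+x_2\beta_k^g+x_3\beta_k^f\beta_k^g}{4\pi_{k,t-1}(\beta_k)}-1. \tag{C.3}
$$

Let $t_0$ be the first $t$ at which $\sup_{z,\omega}|\tilde h_t|>n^{-\gamma}/\log n$. Set $h_t=\tilde h_t$ for $t<t_0$, and $h_t=0$ afterwards. This completes the recursive definition of the process. The event $\{t<t_0\}$ is determined by $\mathcal R_{t-1}$.

**Lemma C.1.** *Under the mixture, on $\{t<t_0\}$, the conditional density of $(Z_t,X_t,Y_{t+1})$ given $\mathcal R_{t-1}$ is exactly (3.3).*

*Proof.* The measure $\{1+h_t(z,\cdot)\}\Pi_{t-1}$ is a product probability measure that differs from $\Pi_{t-1}$ only in the coordinate $\beta_k$. Under it, $\beta_k^f$, $\beta_k^g$ and $\beta_k^f\beta_k^g$ have means $x_1$, $x_2$ and $x_3$. So $(f-f^\circ)(z)$ and $(g-g^\circ)(z)$ have mean zero, and their product has mean

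$$
\Pi(FG)+ux_1\Pi G+vx_2\Pi F+uvx_3={\rm Cov}_\Pi(F,G)+uv(x_3-x_1x_2)=\tau\{1-g^\circ(z)^2\}.
$$

Under $\Pi_{t-1}$, the variable $h_t(z^*,\omega)$ has mean zero. It is independent of $(f(z),g(z))$, because $k(z^*)$ is not a corner of $z$. Integrating (C.1) against $\Pi_{t-1}$ therefore gives (3.3). ∎

### C.3 The tilt remains small

**Lemma C.2.** *Under the mixture, $\Pr(t_0\le n)\to0$.*

*Proof.* We use the following elementary fact. If a probability mass function is multiplied by factors in $[1-x,1+x]$, with $x\le1/2$, and then renormalised, each mass changes by a factor in $[1-4x,1+4x]$.

*Coarse coordinates.* The $U_t$ are i.i.d. with density $p$. Let $n_j$ count the times at which $j$ is a corner of $U_t$ or $U_t^*$. It is binomial with mean at most $Cn/m_0$, and $n/m_0$ grows polynomially. Hence $\max_jn_j\le Cn/m_0$ with probability tending to one.

The variables $U_{t+1},\dots,U_n$ are independent of $(\omega,\mathcal R_t)$. So, conditionally on $U_1,\dots,U_n$, the sequence $\bar\theta_{j,t}$ is still a martingale starting at zero. By (C.2), it moves only at the $n_j$ times just counted, and by at most $Cm_0^{-b}$ each time. The maximal Azuma inequality and a union bound give, with probability tending to one,

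$$
\max_{j,t}|\bar\theta_{j,t}|\le\kappa:=Cm_0^{-b}(n/m_0)^{1/2}\log n. \tag{C.4}
$$

Put $\delta=(m_1/m_0)^a\kappa+m_1^{-b}$. Then

$$
|A|\kappa/A',\quad B\kappa/B',\quad A',\quad B'\ \le\ \delta. \tag{C.5}
$$

Since $\mu(a+b+1/2)=a+\gamma+1/2$ and $b>\gamma$,

$$
\delta=O\big(n^{-\gamma-\eta(b+1/2)}\log n+n^{-b}\big)=o(n^{-\gamma}/\log n). \tag{C.6}
$$

*Size of the tilt.* Let $e_{l,t}=\max_\beta|4\pi_{l,t}(\beta)-1|$. The posterior means of $\beta_l^f$, $\beta_l^g$ and $\beta_l^f\beta_l^g$ are at most $e_{l,t}$ in absolute value.

Suppose (C.4) holds, and that $e_{l,t-1}\le e$ for all fine corners $l$ of $z$, where $\delta\le e\le1/2$. Since $\chi_{k(z)}(z)\ge2^{-d/2}$, (C.5) gives $|x_1|,|x_2|\le Ce$. The posterior is a product measure, $AB=\tau$ and $\sum_j\chi_j(z)^2=1$, so

$$
\tau\{1-g^\circ(z)^2\}-{\rm Cov}_\Pi(F,G)=AB\{1-g^\circ(z)^2\}\sum_j\chi_j(z)^2\bar\theta_{j,t-1}^2-A'B'\sum_{l\ne k}\chi_l(z)^2\,{\rm Cov}_\Pi(\beta_l^f,\beta_l^g).
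$$

Here $j$ runs over coarse vertices and $l$ over fine ones. By (C.5), the right side is at most $CA'B'e$ in absolute value. Thus $|x_3|\le Ce$, and (C.3) gives

$$
\max_\omega|\tilde h_t(z,\omega)|\le Ce. \tag{C.7}
$$

*Fine coordinates.* Let $\mathcal C_t$ be the set of fine corners of $U_t$ and $U_t^*$. Step $t$ changes $\pi_l$ only if $l\in\mathcal C_t$. Define the depth of time $t$ by

$$
D_t=1+\max\{D_s:s<t,\ \mathcal C_s\cap\mathcal C_t\ne\emptyset\},
$$

where the maximum of the empty set is zero.

Fix an integer $D>1/\eta$. A depth exceeding $D$ requires $D+1$ increasing times whose consecutive corner sets intersect. Given the earlier $U_s$, each such intersection has probability at most $C/m_1$. Therefore

$$
\Pr\big(\max_tD_t>D\big)\le n^{D+1}(C/m_1)^D=O(n^{1-D\eta})\to0. \tag{C.8}
$$

Work on the event where (C.4) holds and all depths are at most $D$. We show by induction on $t$ that, for a constant $C_1\ge1$,

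$$
e_{l,t}\le C_1^{D_t}\delta\qquad\text{for all }l\in\mathcal C_t .
$$

Before step $t$, each $l\in\mathcal C_t$ either has belonged to no earlier $\mathcal C_s$, or last did so at a time of depth at most $D_t-1$. So $e_{l,t-1}\le e:=C_1^{D_t-1}\delta$. By (C.5) and (C.7), each factor in (C.2) that involves a fine coordinate is within $Ce$ of one. There are at most three such factors, so the elementary fact gives $e_{l,t}\le C_1e$ for a suitable $C_1$. The smallness conditions used here hold for large $K$, because $C_1^D\delta\to0$. This completes the induction.

It follows that $e_{l,t}\le C_1^D\delta$ for all $l$ and $t$. By (C.6) and (C.7), $\sup_{t,z,\omega}|\tilde h_t|=o(n^{-\gamma}/\log n)$ on this event. Hence $t_0>n$ there for large $K$. ∎

### C.4 Stationarity and conclusion

In the mixture process, replace the triples from time $t_0$ onwards by independent draws from (3.3). By Lemma C.1, the modified sequence is i.i.d. with density (3.3). The mixture law of the $n$ triples is therefore within total variation distance $\Pr(t_0\le n)=o(1)$ of this i.i.d. law.

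For fixed $\omega$, concatenate independent copies of the $n$-step process along $\mathbb Z$, each starting from an empty record. Shift the origin uniformly over $n$ positions, and call the resulting strictly stationary law $\mathbb P_\omega$.

Given the shift and all earlier records, each triple has a density of the form (C.1), with $|h_t|\le n^{-\gamma}/\log n$. Averaging over the unobserved variables changes only the factor that does not involve $(x,y)$, and preserves its bounds. This proves (i) and (ii). Together with $1-g^2\ge7/16$, it also gives $\mathbb P_\omega\in\mathcal P_\gamma(0)$.

Finally, the times $0,\dots,K$ lie in a single copy with probability $1-K/n$. The distance in (iii) is thus at most $\Pr(t_0\le n)+K/n$, which tends to zero. ∎
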